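\documentclass[10pt,english]{article}
\usepackage{geometry,times,amsmath,amsthm,amssymb,hyperref}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{\textbf{Remark}}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Exact Convergence Regions of Accelerated Gradient Descent\\
under Regularity Condition in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust control theory provides sufficient conditions for the linear convergence of accelerated gradient descent (AGD) on nonconvex functions that satisfy the Regularity Condition (RC). This paper finds the necessary and sufficient conditions, and the exact worst-case rate, for all step sizes and momentum parameters and in every dimension. For two or more variables, the region is given in closed form and shows that the circle criterion cannot be improved. For one variable, and for separable functions, the true region is larger, and it is characterized by a new frequency test in which sampled square waves take the place of sinusoids. For large momentum and poor conditioning it admits step sizes about three times those previously certified. We also prove that no linear matrix inequality of fixed size describes this region.
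\end{abstract}

\section{Introduction}

A first-order algorithm with constant coefficients is a linear system in feedback with a gradient. Since the work of Lessard, Recht and Packard \cite{LRP}, this observation has been widely used to certify convergence by linear matrix inequalities (LMIs). Such a certificate works in one direction only. When the LMI is infeasible, it does not tell whether the algorithm or the analysis has failed. For smooth strongly convex functions, counterexamples \cite{GTD,FHDA} and exact rates for the classical tunings \cite{PT,PS} have recently narrowed this gap.

We study the same question for nonconvex functions under the Regularity Condition (RC), which was introduced for phase retrieval in \cite{CLS}. Xiong, Chi, Hu and Zhang \cite[Theorems 1 and 2]{XCHZ} derived analytical regions in which the Heavy-ball method (HB) and Nesterov's accelerated gradient method (NAG) converge linearly under RC. Ugrinovskii, Petersen and Shames \cite{UPS} obtained a compact formula for the HB region and optimized the local rate over it. Both results amount to the circle criterion and are sufficient conditions. To our knowledge, they are the best available for this class.

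Our contribution is to determine the true region and the true worst-case rate for the whole family of accelerated gradient descent (AGD) methods considered in \cite{XCHZ}. The answer depends on the dimension $n$. For $n\ge2$ it is given in closed form (Theorem~\ref{thm:multi}). For $n=1$ it is given by a family of explicit $2\times2$ matrices, indexed by the frequency and the duty cycle of a square wave (Theorem~\ref{thm:scalar}). The scalar region extends beyond those of \cite{XCHZ,UPS}, and Theorem~\ref{thm:gap} quantifies the difference. As an illustration, NAG with its standard tuning has the exact rate $\sqrt2\,(1-\kappa^{-1/2})$ for $n\ge2$ and $4^{1/5}(1-\kappa^{-1/2})$ for $n=1$, where $\kappa$ is the condition number of RC.

Several earlier ideas enter the proofs. The circle criterion is known to be necessary when complex feedback gains are allowed \cite{HP}. A nonreal gain is not a gradient, however, so this does not settle the optimization problem. We realize an entire extremal trajectory by one loss function, using local perturbations of a quadratic in the spirit of the finite interpolation theorem of \cite{GGIM}. Rotating planar counterexamples also appear in \cite{GTD}. The scalar case is the harder one. There we follow Kozyakin \cite{Koz07} in studying the circle map induced by a Barabanov norm. He proved that this map preserves order for a family of nonnegative matrices, and observed numerically that it need not do so for matrices similar to rotations \cite{Koz21}. Pairs of the latter kind are also outside the classification of \cite{Las}, and momentum methods produce such pairs. Our main new step is to show that order is nevertheless preserved for AGD, because its two extreme matrices differ by rank one.

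Section~\ref{sec:back} fixes the setting, and Section~\ref{sec:switch} relates AGD to a switched linear system. Section~\ref{sec:main} contains the main theorems and two examples. Section~\ref{sec:local} treats local RC. Proofs are collected in the appendix.

\section{Problem background}\label{sec:back}

\subsection{Regularity Condition}

\begin{defn}[Regularity Condition]
A differentiable function $f:\R^n\to\R$ with minimizer $x^\star$ satisfies RC$(\mu,\lambda)$, where $\mu,\lambda>0$, if
\[
\langle\nabla f(z),z-x^\star\rangle\ge\frac\mu2\|\nabla f(z)\|^2+\frac\lambda2\|z-x^\star\|^2\qquad\text{for all }z\in\R^n .
\]
\end{defn}

We translate so that $x^\star=0$. We assume $\mu\lambda<1$, since otherwise the class is empty or consists of one quadratic up to a constant. Put
\[
m=\frac{1-\sqrt{1-\mu\lambda}}{\mu},\quad L=\frac{1+\sqrt{1-\mu\lambda}}{\mu},\quad
\kappa=\frac Lm,\quad c=\frac{L+m}2,\quad r=\frac{L-m}2 .
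\]
Expanding the products shows that RC is equivalent to each of the sector bounds
\begin{equation}\label{eq:sector}
\langle\nabla f(z)-mz,\nabla f(z)-Lz\rangle\le0,\qquad\qquad \|\nabla f(z)-cz\|\le r\|z\| .
\end{equation}
Either bound makes $f$ increase along rays, so that $0$ is its unique minimizer.

\subsection{Accelerated gradient descent methods}

For $\alpha>0$ and $\beta_1,\beta_2\in[0,1)$, AGD starts from $z_{-1},z_0$ and iterates
\begin{equation}\label{eq:agd}
y_k=(1+\beta_2)z_k-\beta_2z_{k-1},\qquad
z_{k+1}=(1+\beta_1)z_k-\beta_1z_{k-1}-\alpha\nabla f(y_k).
\end{equation}
HB is the case $(\beta_1,\beta_2)=(\beta,0)$, and NAG is the case $\beta_1=\beta_2=\beta$.

\begin{defn}[Exact rate and region]
The worst-case rate $R_n$ is the supremum of $\limsup_k\|z_k\|^{1/k}$ over all $f:\R^n\to\R$ satisfying RC$(\mu,\lambda)$ and all initializations. The convergence region $\Omega_n$ is the set of $(\alpha,\beta_1,\beta_2)$ for which every such run converges linearly, that is, has $\limsup_k\|z_k\|^{1/k}<1$.
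\end{defn}

\section{A switched system view on AGD under RC}\label{sec:switch}

\subsection{AGD as a switched linear system}

Let $\phi_k=(z_k,z_{k-1})^T$ and $C=[1+\beta_2,\,-\beta_2]$, so that $y_k=C\phi_k$. For a real or complex slope $h$, define
\[
a_h=1+\beta_1-\alpha(1+\beta_2)h,\qquad b_h=\beta_1-\alpha\beta_2h,\qquad
A_h=\begin{bmatrix}a_h&-b_h\\1&0\end{bmatrix}.
\]
Thus $A_h=A_0-\alpha h\,(1,0)^TC$, and its characteristic polynomial is
\begin{equation}\label{eq:char}
\chi_h(\zeta)=\zeta^2-a_h\zeta+b_h=(\zeta-1)(\zeta-\beta_1)+\alpha h\big((1+\beta_2)\zeta-\beta_2\big).
\end{equation}
If $\nabla f(y_k)=h_ky_k$, then \eqref{eq:agd} reads $\phi_{k+1}=A_{h_k}\phi_k$. For $n=1$, RC says that $h_k$ lies in $\Delta_1=[m,L]$. For $n=2$, after identifying $\R^2$ with $\mathbb C$, it says that $h_k$ lies in the disc $\{|h-c|\le r\}$. We denote this disc by $\Delta_n$ for every $n\ge2$.

We write $\spr$ for the spectral radius. The joint spectral radius of a compact set $\mathcal A$ of matrices is
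$J=\lim_k\max\{\|X_k\cdots X_1\|^{1/k}:X_i\in\mathcal A\}$.
It is unchanged by taking the convex hull, it is at least $\spr(W)^{1/q}$ for every product $W$ of length $q$, and it equals $\max_{X\in\mathcal A}\spr(X)$ for a triangular family \cite{Jun}. We also need the following result.

\begin{lem}[Barabanov norm \cite{Bar,Wir}]\label{lem:bar}
Let $\K$ be $\R$ or $\mathbb C$. Suppose that $\mathcal A\subset\K^{2\times2}$ is compact and irreducible, that is, has no common invariant line in $\K^2$. Then $J>0$, and there is a norm $N$ on $\K^2$ such that $\max_{X\in\mathcal A}N(Xv)=JN(v)$ for all $v$.
\end{lem}

\subsection{From switching sequences back to loss functions}

Let $J_n$ be the joint spectral radius of $\{A_h:h\in\Delta_n\}$. A switched system may change its slope freely with time, whereas AGD sees one fixed gradient field. The next proposition shows that this restriction does not improve the rate, even in the borderline case $J_n=1$.

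\begin{prop}\label{prop:real}
For every $n\ge1$ and every $z_0\in\R^n\setminus\{0\}$, there is a $C^1$ function $f$, which is $C^\infty$ away from $0$ and satisfies RC$(\mu,\lambda)$, such that AGD started from $z_{-1}=z_0$ has $\limsup_k\|z_k\|^{1/k}=J_n$.
\end{prop}

\section{Exact convergence conditions of AGD}\label{sec:main}

\subsection{Convergence region for two or more variables}

For a candidate rate $\rho>0$, put
\[
D_h=\rho^2-b_h,\qquad E_h=\rho^2+a_h\rho+b_h,\qquad F_h=\rho^2-a_h\rho+b_h .
\]

\begin{thm}\label{thm:multi}
Let $n\ge2$. Then $R_n=\max_{|h-c|\le r}\spr(A_h)$, and the functions of Proposition~\ref{prop:real} attain this rate. We have $R_n<\rho$ if and only if $D_h,E_h,F_h>0$ for $h\in\{m,L\}$ and
\begin{equation}\label{eq:rate}
\Big(\sqrt{E_mF_L}-\sqrt{E_LF_m}\Big)^2<4D_mD_L .
\end{equation}
In particular, $(\alpha,\beta_1,\beta_2)\in\Omega_n$ if and only if
\begin{equation}\label{eq:region}
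E_L>0\quad\text{and}\quad
\alpha\Big(\sqrt{LE_m}-\sqrt{mE_L}\Big)^2<4(1-\beta_1+\alpha\beta_2m)(1-\beta_1+\alpha\beta_2L),
\end{equation}
where now $E_h=2(1+\beta_1)-\alpha(1+2\beta_2)h$.
\end{thm}

\begin{rem}
The sufficiency of \eqref{eq:region} is the circle criterion, which is due in this setting to \cite{XCHZ,UPS}. What Theorem~\ref{thm:multi} adds is necessity and the exact rate. For HB, let $\beta_0=(\sqrt\kappa-\sqrt{\kappa-1})^2$. Then \eqref{eq:region} becomes the bound $\alpha<\bar\alpha(\beta)$ of \cite{UPS}, where
\begin{equation}\label{eq:hb}
\bar\alpha(\beta)=\frac{2(1+\beta)}L\ \text{ for }\beta\le\beta_0,\qquad
\bar\alpha(\beta)=\frac{2(1-\beta)^2}{(1+\beta)(L+m)-4\sqrt{\beta mL}}\ \text{ for }\beta>\beta_0 .
\end{equation}
The inequality must be strict, although \cite[Theorem 1]{XCHZ} is stated with the upper boundary included.
\end{rem}

\subsection{Convergence region for one variable}

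For $n\ge2$, the rate is that of a constant complex slope, whose trajectories oscillate at a single frequency. Such slopes are not available on the real line. Their role is taken by sampled square waves.

\begin{defn}[Square-wave products]
Let $0\le p<q$ be coprime integers and let $d\in\{0,\dots,q\}$. The square-wave product with frequency $p/q$ and duty cycle $d/q$ is
\[
W_{p,q,d}=A_{h_{q-1}}\cdots A_{h_0},\qquad
h_k=\begin{cases}L&\text{if }(kp\bmod q)<d,\\ m&\text{otherwise.}\end{cases}
\]
We let $S_K$ be the maximum of $\spr(W_{p,q,d})^{1/q}$ over all such triples with $q\le K$.
\end{defn}

\begin{thm}\label{thm:scalar}
For all $\alpha>0$ and $\beta_1,\beta_2\in[0,1)$,
\[
R_1=\sup_{p,q,d}\ \spr(W_{p,q,d})^{1/q},
\]
and the functions of Proposition~\ref{prop:real} attain this rate. The parameters belong to $\Omega_1$ if and only if this supremum is less than $1$. Moreover,
\begin{equation}\label{eq:trunc}
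\Big(1-\frac4{\sqrt K}\Big)R_1\le S_K\le R_1\qquad\text{for every integer }K>16 .
\end{equation}
\end{thm}

Of the $2^q$ switching patterns of length $q$, at most $q(q+1)$ have to be examined. The constant in \eqref{eq:trunc} is independent of all parameters, and every point of $\Omega_1$ is certified by the finite test $S_K<1-4/\sqrt K$ for some $K$. The theorem also gives the exact rate in any dimension for separable functions whose coordinate functions satisfy RC$(\mu,\lambda)$, because AGD then decouples.

When $\det A_L=b_L\le0$, we rely on the following known result. The new argument concerns $b_L>0$, which covers HB with $\beta>0$, and NAG with $\beta>0$ and $\alpha<1/L$.

\begin{lem}[{\cite[Theorem 1.10(b),(c)]{Las}}]\label{lem:las}
Consider an irreducible pair of real $2\times2$ matrices, at least one of which has nonpositive determinant. Then the matrices can be named $X,Y$ so that their joint spectral radius equals $\spr(X^lY)^{1/(l+1)}$ for some integer $l\ge0$.
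\end{lem}

\subsection{How much larger is the scalar region?}

Let $\tau_2=(\sqrt L-\sqrt m)^{-2}$, and let $\tau_1$ be the solution of $T(\tau)=\log\kappa$, where
\[
T(\tau)=\int_0^\infty\frac{dw}{w^2-w+\tau L}+\int_0^\infty\frac{dw}{w^2+w+\tau m},\qquad \tau>\frac1{4L}.
\]
Both integrals are elementary. The solution exists and is unique, since $T$ decreases from $\infty$ to $0$.

\begin{thm}\label{thm:gap}
We have $R_1\le R_2$, and the following statements hold.
\begin{enumerate}
\item[(a)] $R_1=R_2$ if and only if $R_2=S_2$. For HB, every boundary point $(\bar\alpha(\beta),\beta)$ with $\beta>\beta_0$ and $\beta\ne1/\kappa$ is an interior point of the scalar region.
\item[(b)] Let $n\in\{1,2\}$, fix $\tau>0$ and set $\alpha=\tau(1-\beta_1)^2$. For all $\beta_1$ close enough to $1$ and all $\beta_2$, the parameters lie in $\Omega_n$ if $\tau<\tau_n$, and outside $\Omega_n$ if $\tau>\tau_n$. The ratio $\tau_1/\tau_2$ tends to $\pi^2/4$ as $\kappa\to1$. As $\kappa\to\infty$, it tends to the zero $u_0\approx3.04$ of
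\[
H(u)=\int_0^\infty\frac{dw}{w^2-w+u}-\log u .
\]
\item[(c)] For HB and for NAG, the set of $(\alpha,\beta,\mu,\lambda)$ with $R_1<1$ is not semialgebraic.
\end{enumerate}
\end{thm}

Part (c) explains why Theorem~\ref{thm:scalar} involves infinitely many products. No finite system of polynomial inequalities describes the scalar region. By the Tarski--Seidenberg theorem \cite{BCR}, neither does the feasibility of an LMI of fixed size whose data are polynomial in $(\alpha,\beta,\mu,\lambda)$.

\subsection{Examples}

Consider NAG with $\alpha=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and let $\theta=1-\kappa^{-1/2}$. Then $\chi_m=(\zeta-\theta)^2$ and $\chi_L=\zeta^2$, and the conditions of Theorem~\ref{thm:multi} reduce to $\rho^2>2\theta^2$. Furthermore, $A_L^2=0$ and $\spr(A_m^lA_L)=l\theta^{l+1}$. These products were used by Assran and Rabbat \cite{AR} to show divergence on finite sums. Since $l^{1/(l+1)}$ is largest at $l=4$, Lemma~\ref{lem:las} and Theorem~\ref{thm:scalar} give the scalar rate, and altogether
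\[
R_1=4^{1/5}\Big(1-\frac1{\sqrt\kappa}\Big),\qquad R_n=\sqrt2\Big(1-\frac1{\sqrt\kappa}\Big)\quad(n\ge2).
\]
The exact thresholds are $\kappa<(1-4^{-1/5})^{-2}\approx17.06$ and $\kappa<6+4\sqrt2\approx11.66$, respectively. For $\mu=\lambda=0.5$, the constants of the example in \cite{XCHZ}, we get $R_1\approx0.966$ and $R_2\approx1.035$. This method therefore converges on every scalar function of that class, and diverges on some function of two variables.

Next, consider HB with Polyak's tuning $\alpha=4/(\sqrt L+\sqrt m)^2$ and $\sqrt\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Here $\chi_m=(\zeta-\sqrt\beta)^2$ and $\chi_L=(\zeta+\sqrt\beta)^2$, and the conditions of Theorem~\ref{thm:multi} reduce to $\rho^2-\beta>2\rho\sqrt\beta$. The matrix $A_mA_L$ has the eigenvalue $-(1+\sqrt2)^2\beta$. Hence $R_n=(1+\sqrt2)\sqrt\beta$ for all $n\ge1$, and the sufficient condition $\kappa<3+2\sqrt2$ of \cite[Theorem 1]{UPS} is necessary for linear convergence in every dimension.

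\section{Local Regularity Condition}\label{sec:local}

In applications, RC is usually available only near the minimizer. As in \cite[Theorem 3]{XCHZ}, a good initialization recovers the global result. It cannot enlarge the region.

\begin{thm}\label{thm:local}
Suppose that $R_n<\rho<1$. There is a constant $\Gamma$, independent of $f$ and $\epsilon$, with the following property. If \eqref{eq:sector} holds for $\|z\|\le\epsilon$ and $\|\phi_0\|\le\epsilon/(\sqrt5\,\Gamma)$, then $\|\phi_k\|\le\Gamma\rho^k\|\phi_0\|$ for all $k$. If instead $R_n\ge1$, then from every initialization $z_{-1}=z_0\ne0$ linear convergence fails for some function satisfying RC$(\mu,\lambda)$.
\end{thm}

\section{Conclusions}

We have determined the convergence region and the worst-case rate of AGD under RC in every dimension. The circle criterion is exact for two or more variables, and a square-wave criterion is exact for one. Our extremal functions are not required to obey any bound on their Hessians. The exact region under RC together with a prescribed Lipschitz constant of the gradient is not addressed here.

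\appendix
\section{Proof details}

\subsection{Proof of Proposition \ref{prop:real}}

Let $\K=\R$ if $n=1$. Otherwise let $\K=\mathbb C$, identified isometrically with a plane through $0$ and $z_0$. Write $\Delta=\Delta_n$ and $J=J_n$. The eigenvectors of $A_h$ are the multiples of $(\zeta,1)^T$ with $\chi_h(\zeta)=0$. By \eqref{eq:char}, the family $\{A_h\}$ is therefore reducible over $\K$ exactly when $\beta_1=\beta_2/(1+\beta_2)$.

In the reducible case, the family is similar to a triangular one with diagonal entries $\beta_1$ and $1-\alpha(1+\beta_2)h$. Thus $J=\spr(A_h)$ for $h=m$ or $h=L$, and we take $f(z)=h\|z\|^2/2$. Since $\chi_h(1)=\alpha h\ne0$, the vectors $\phi_0$ and $A_h\phi_0$ span $\K^2$, so the trajectory has rate $\spr(A_h)$.

Now assume irreducibility, and let $N$ be the norm of Lemma~\ref{lem:bar}. There is $\gamma>0$ such that
\begin{equation}\label{eq:obs}
\max\{|Cv|,|CA_hv|\}\ge\gamma N(v)\qquad\text{for all }v\in\K^2,\ h\in\Delta .
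\end{equation}
Otherwise compactness gives $v\ne0$ and $h$ with $Cv=CA_hv=0$. As $Cv=0$, the vector $A_hv$ does not depend on $h$, so $\ker C$ would be a common invariant line.

\textbf{Step 1: a trajectory with isolated query points.}
We choose slopes $h_k$ in the interior of $\Delta$ recursively, and set $\phi_{k+1}=A_{h_k}\phi_k$. Suppose that $y_0,\dots,y_k$ are nonzero and distinct, as is true for $k=0$. Pick a target $\hat h_k\in\Delta$ with $N(A_{\hat h_k}\phi_k)=JN(\phi_k)$. The interior of $\Delta$ contains an open segment of length $\varepsilon_k=r/(k+1)$ with endpoint $\hat h_k$. The map $h\mapsto CA_h\phi_k$ is affine with coefficient $-\alpha(1+\beta_2)y_k\neq0$. We can therefore choose $h_k$ on the segment so that
\[
y_{k+1}\notin\{y_0,\dots,y_k\},\qquad |y_{k+1}|\ge\alpha\varepsilon_k|y_k|/3 .
\]
Together with \eqref{eq:obs}, this gives $|y_{k+1}|\ge\gamma\min\{1,\alpha\varepsilon_k/3\}N(\phi_k)$. Also $N(\phi_{k+1})/N(\phi_k)=J+O(\varepsilon_k)$. Hence $N(\phi_k)^{1/k}\to J$ and $|y_k|^{1/k}\to J$. If $J\ne1$, it follows that $|y_k|$ tends to $0$ or to $\infty$.

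If $J=1$, we modify the targets to force $y_k\to0$. For $h\in(m,L)$ we have $\chi_h(1)>0$, $b_h<1$ and $\chi_h(-1)>\chi_L(-1)\ge0$, so $\spr(A_h)<1$ by the Jury test. Irreducibility excludes $\beta_1=\beta_2=0$, so we can fix such a slope $h^\circ$ with $b_{h^\circ}\ne0$. Choose $l$ with $N(A_{h^\circ}^lv)\le N(v)/3$ for all $v$. Use the target $\hat h_k=h^\circ$ on the blocks $j^2\le k<j^2+l$, where $j\ge l$. No step increases $N$, and every sufficiently late block at least halves it, so $\phi_k\to0$. On the late blocks, the ratios $N(\phi_{k+1})/N(\phi_k)$ are bounded away from zero because $A_{h^\circ}$ is invertible. Off the blocks they tend to $1$. The blocks have density zero, so $N(\phi_k)^{1/k}\to1$ still holds.

\textbf{Step 2: interpolation.}
Put $w_k=(h_k-c)y_k$, so that $\|w_k\|<r\|y_k\|$. By Step 1, there are disjoint balls $B_k\subset\R^n$ with centers $y_k$ and radii $\delta_k\le\|y_k\|/2$ such that $\|w_k\|<r(\|y_k\|-\delta_k)$. They form a locally finite family in $\R^n\setminus\{0\}$. Let $\sigma_k:\R^n\to[0,1]$ be smooth and supported in $B_k$, with $\sigma_k(y_k)=1$, and define
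\[
\psi_k(z)=\eta_k\,\sigma_k(z)\sin\frac{\langle w_k,z-y_k\rangle}{\eta_k},\qquad
f(z)=\frac c2\|z\|^2+\sum_k\psi_k(z).
\]
Then $\nabla\psi_k(y_k)=w_k$ and $\|\nabla\psi_k\|\le\|w_k\|+\eta_k\sup\|\nabla\sigma_k\|$. For small $\eta_k>0$ we obtain $\|\nabla\psi_k(z)\|\le r\|z\|$ and $|\psi_k(z)|\le\|z\|^2$ for all $z$. Thus $f$ is $C^1$, is smooth away from $0$, and satisfies \eqref{eq:sector}. Since $\nabla f(y_k)=h_ky_k$, AGD on $f$ follows the trajectory of Step 1. \qed

\subsection{Proof of Theorem \ref{thm:multi}}

Let $\rho_\circ=\max_{|h-c|\le r}\spr(A_h)$ and
$\Phi_\rho(\omega)=\operatorname{Re}\big[\chi_m(\rho e^{\ii\omega})\overline{\chi_L(\rho e^{\ii\omega})}\big]$.

\textbf{Step 1: the closed form.}
Write $\chi_h=\chi_c+(h-c)\ell$, where $\ell(\zeta)=\alpha((1+\beta_2)\zeta-\beta_2)$. Then $\operatorname{Re}[\chi_m\overline{\chi_L}]=|\chi_c|^2-r^2|\ell|^2$, which is nonpositive at $\zeta$ exactly when $\chi_h(\zeta)=0$ for some $h$ in the disc. The disc is connected and the roots vary continuously. So $\rho_\circ<\rho$ if and only if $\Phi_\rho>0$ everywhere and the roots of $\chi_m$ and $\chi_L$ lie in $|\zeta|<\rho$. By the Jury test, the last condition means that $D_h,E_h,F_h>0$ for $h\in\{m,L\}$.

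Assume this condition. Then $\Phi_\rho(\pi)=E_mE_L>0$. For the other frequencies, put $e^{\ii\omega}=(1+\ii t)/(1-\ii t)$ with $t\in\R$. We have $(1-\ii t)^2\chi_h(\rho e^{\ii\omega})=F_h-E_ht^2+2\ii D_ht$, and therefore
\[
(1+t^2)^2\Phi_\rho(\omega)=\Big(\sqrt{F_mF_L}-\sqrt{E_mE_L}\,t^2\Big)^2
+\Big[4D_mD_L-\Big(\sqrt{E_mF_L}-\sqrt{E_LF_m}\Big)^2\Big]t^2 .
\]
The first square is positive at $t=0$ and vanishes at some $t\ne0$. Hence $\Phi_\rho>0$ is equivalent to \eqref{eq:rate}.

\textbf{Step 2: the upper bound.}
This is the usual frequency domain argument, and it is valid for every $n\ge1$. For a sequence $\xi$, let $(P_h\xi)_k=\rho^2\xi_{k+1}-\rho a_h\xi_k+b_h\xi_{k-1}$. If $\xi\in\ell^2(\mathbb Z;\R^n)$ has Fourier transform $\hat\xi$, Parseval's identity gives
\begin{equation}\label{eq:pars}
\sum_{k\in\mathbb Z}\langle(P_m\xi)_k,(P_L\xi)_k\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi_\rho(\omega)\|\hat\xi(\omega)\|^2\,d\omega .
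\end{equation}
Let $\rho>\rho_\circ$. Run $K$ steps of AGD with $u_k=\nabla f(y_k)$, and continue with $u_k=cy_k$ in place of the gradient. Put $\xi_k=\rho^{-k}z_k$ for $k\ge-1$ and $\xi_k=0$ otherwise. Then $\xi\in\ell^2$, because $\spr(A_c)<\rho$. For $k\ge0$ we have $(P_h\xi)_k=\rho^{1-k}\alpha(hy_k-u_k)$, so the $k$th term in \eqref{eq:pars} is nonpositive by \eqref{eq:sector}. The only other nonzero terms have $k\in\{-2,-1\}$, and they are fixed quadratic forms in $\phi_0$. Since $\min\Phi_\rho>0$, the sum $\sum_k\|\xi_k\|^2$ is at most a constant times $\|\phi_0\|^2$. In particular,
\begin{equation}\label{eq:unif}
\|\phi_K\|\le\Gamma\rho^K\|\phi_0\|,
\end{equation}
where $\Gamma$ does not depend on $f$ or $K$. Thus $R_n\le\rho_\circ$.

\textbf{Step 3: conclusion.}
For $n\ge2$, Proposition~\ref{prop:real} gives $\rho_\circ\le J_n\le R_n$. All three numbers are therefore equal, and $R_n$ is attained. It follows that $\Omega_n=\{R_n<1\}$. At $\rho=1$ we have $F_h=\alpha h>0$, $D_h=1-\beta_1+\alpha\beta_2h>0$ and $E_m>E_L$, which gives \eqref{eq:region}.

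To check \eqref{eq:hb}, note that for HB the left side of the second inequality in \eqref{eq:region} equals
\[
\frac{4\alpha(1+\beta)^2(L-m)^2}{(\sqrt{LE_m}+\sqrt{mE_L})^2},
\]
which increases with $\alpha$. When $E_L=0$ its value is $4(1+\beta)^2(1-1/\kappa)$, and this is at most $4(1-\beta)^2$ exactly when $\beta\le\beta_0$. For $\beta>\beta_0$, put $U=2\alpha(1+\beta)(L+m)-4(1-\beta)^2$. Equality in \eqref{eq:region} reads $U-2\alpha^2mL=2\alpha\sqrt{mLE_mE_L}$. Then $U>0$, and squaring gives $U=8\alpha\sqrt{\beta mL}$, that is, $\alpha=\bar\alpha(\beta)$. \qed

\subsection{Proof of Theorem \ref{thm:scalar}}

Every scalar run satisfies $\phi_{k+1}=A_{h_k}\phi_k$ with $h_k\in[m,L]$, so $R_1\le J_1$. By Proposition~\ref{prop:real}, equality holds and is attained. Hence $\Omega_1=\{R_1<1\}$. By convexity, $J:=J_1$ is the joint spectral radius of the pair $\{A_m,A_L\}$, and $S_K\le J$. It remains to show that $S_K\ge(1-4/\sqrt K)J$.

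If the pair is reducible, then $J=S_1$. We may thus assume that it has a Barabanov norm $N$. Operator norms below are those induced by $N$.

\textbf{Case 1: $b_L\le0$.}
Take $X^lY$ from Lemma~\ref{lem:las}. Up to a cyclic shift, it is a square-wave product with $q=l+1$, so $S_K=J$ if $l<K$. Suppose that $l\ge K$. Let $\zeta_1,\zeta_2$ be the eigenvalues of $X$, and let $s=\spr(X)\le J$. By the Cayley--Hamilton theorem, $X^l=e_lX-\zeta_1\zeta_2e_{l-1}I$, where $e_l=\sum_{i=0}^{l-1}\zeta_1^i\zeta_2^{l-1-i}$. Hence $\|X^l\|\le2ls^{l-1}J$ and $J^{l+1}\le\|X^l\|\,\|Y\|\le2ls^{l-1}J^2$. Consequently,
\[
\frac{S_K}J\ge\frac sJ\ge(2l)^{-1/(l-1)}\ge1-\frac{\log(2l)}{l-1}\ge1-\frac4{\sqrt K}.
\]

\textbf{Case 2: $b_L>0$.} Here $0<b_L\le b_m$, and we proceed in three steps.

\emph{Step 1: an extremal switching rule that preserves cyclic order.}
Identify the circle $\mathbb P$ of lines through the origin with $\R\cup\{\infty\}$, where $s$ denotes the line through $(s,1)^T$. Write $[v]$ for the line through $v$. The matrices $A_m$ and $A_L$ have the same second row. Therefore $A_LA_m^{-1}$ maps $(s,1)^T$ to $(g(s),1)^T$, where $g$ is affine with slope $b_L/b_m\in(0,1]$ and is not the identity.

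The function $\nu(s)=N((s,1)^T)$ is convex and tends to infinity as $|s|\to\infty$. Consider the slope of its chord between $s$ and $g(s)$, which is defined for all but at most one $s$. Both endpoints increase with $s$, so this slope is nondecreasing in $s$. It is negative near $-\infty$ and positive near $+\infty$. Choose $t\in\R$ so that it is nonpositive for $s<t$ and nonnegative for $s>t$, and define
\[
G(s)=\begin{cases}\min\{s,g(s)\}&\text{if }s<t,\\ \max\{s,g(s)\}&\text{if }s\ge t,\end{cases}
\qquad G(\infty)=\infty .
\]
Then $\nu(G(s))=\max\{\nu(s),\nu(g(s))\}$ for all real $s$, where the case $s=t$ follows by continuity from the right. The map $G$ is strictly increasing on $\R$. The set
\[
\mathcal I=\{s\in\R:G(s)\ne s\}=\{s<t:g(s)<s\}\cup\{s\ge t:g(s)>s\}
\]
is a possibly empty interval. Indeed, $g(s)-s$ is nonincreasing, so each of the two pieces is an interval and at most one is nonempty.

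At a vector $v\ne0$, select the slope $h=L$ if $[A_mv]\in\mathcal I$, and $h=m$ otherwise. The selected slope satisfies
\[
N(A_hv)=\max\{N(A_mv),N(A_Lv)\}=JN(v),\qquad [A_hv]=\Psi([v]):=G([A_mv]).
\]
This also holds when $[A_mv]=\infty$, since then $A_Lv=(b_L/b_m)A_mv$. Because $\det A_m>0$, the map $\Psi:\mathbb P\to\mathbb P$ is injective and preserves cyclic order. The lines at which $L$ is selected form an arc.

\emph{Step 2: a closest return is a square wave.}
Start from $N(v_0)=1$ and put $v_{k+1}=J^{-1}A_{h_k}v_k$, with $h_k$ selected as above. Then $N(v_k)=1$, and $x_k=[v_k]$ is an orbit of $\Psi$. The unit circle of a normed plane has length at most $8$ in its own norm (Go{\l}\c{a}b's theorem, see \cite{Tho}). Identifying opposite points, we give $\mathbb P$ a total length of at most $4$.

If $x_0,\dots,x_K$ contains a repetition, let $x_j=x_i$, $i<j$, be the first one. Otherwise, choose $i<j\le K$ so that $x_i$ and $x_j$ bound an arc of length at most $4/K$ containing no other point of the list. In both cases $x_i,\dots,x_{j-1}$ are distinct, and $N(\pm v_j-v_i)\le4/K$ for a suitable sign. Moreover, replacing $x_j$ by $x_i$ does not change the cyclic order of $x_{i+1},\dots,x_j$.

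The permutation $x_i\mapsto x_{i+1}\mapsto\dots\mapsto x_{j-1}\mapsto x_i$ is $\Psi$ followed by this replacement, so it preserves cyclic order. Let $q=j-i\le K$, and label its points by $0,\dots,q-1$ in cyclic order. Since $L$ is selected on an arc, we may arrange that it is selected exactly at the labels $0,\dots,d-1$. The permutation adds a constant $p$ to the labels modulo $q$, and $\gcd(p,q)=1$ because it is a single cycle. Hence $M=A_{h_{j-1}}\cdots A_{h_i}$ is a cyclic shift of the product $W_{p,q,d}$, and it has the same spectral radius.

\emph{Step 3: this square wave is nearly extremal.}
With the sign from Step 2, the matrix $X=\pm J^{-q}M$ satisfies $\|X\|\le1$ and $N(Xv_i-v_i)\le4/K$. By the Cayley--Hamilton theorem,
\[
\det(I-X)\,v_i=\big(X+(1-\tr X)I\big)(I-X)v_i .
\]
The first factor on the right has norm at most $4$, as $|\tr X|\le2$. Thus $(1-\spr X)^2\le|\det(I-X)|\le16/K$, and
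\[
S_K\ge J(\spr X)^{1/q}\ge J\spr X\ge\Big(1-\frac4{\sqrt K}\Big)J .
\]
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:gap}}

We have $S_2\le R_1=J_1\le J_2=R_2$.

\textbf{Part (a).}
If $R_2=S_2$, these inequalities give $R_1=R_2$. Conversely, suppose that $R_1=R_2=\rho$. We may assume $\rho>S_1$, so that $\{A_m,A_L\}$ is irreducible. Lemma~\ref{lem:bar} gives a real trajectory with slopes in $\{m,L\}$ and $N(\phi_k)=\rho^k$. For $\xi_k=\rho^{-k}z_k$, the vectors $(\xi_k,\xi_{k-1})$ are bounded and bounded away from zero.

By Step 1 in the proof of Theorem~\ref{thm:multi}, $\Phi_\rho$ is nonnegative and has a zero. It is positive at $0$ and $\pi$ because $\rho>S_1$. It is also a polynomial of degree at most two in $\cos\omega$. Therefore
\[
\Phi_\rho(\omega)=\gamma(\cos\omega-\cos\omega_0)^2\qquad\text{with }\gamma>0,\ 0<\omega_0<\pi .
\]
Apply \eqref{eq:pars} to the truncation of $\xi$ to $-1\le k\le K$. At most four terms on the left are nonzero, and they are bounded uniformly in $K$. Hence $\sum_{k\ge0}(\xi_{k+1}-2\cos\omega_0\,\xi_k+\xi_{k-1})^2<\infty$. Taking a subsequential limit of shifts, we obtain a nonzero real sequence $\xi'$ and slopes $h_k'\in\{m,L\}$ such that
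\[
(P_{h'_k}\xi')_k=0,\qquad \xi'_{k+1}-2\cos\omega_0\,\xi'_k+\xi'_{k-1}=0\qquad\text{for all }k .
\]
Eliminating $\xi'_{k+1}$ gives $(2\rho^2\cos\omega_0-\rho a_h)\xi'_k+(b_h-\rho^2)\xi'_{k-1}=0$ with $h=h_k'$. As $|b_h|\le S_1^2<\rho^2$, all the vectors $(\xi'_k,\xi'_{k-1})$ lie on two fixed lines. The second recursion is conjugate to the rotation by $\omega_0$, so three consecutive vectors lie on three different lines unless $\omega_0=\pi/2$. Thus $\omega_0=\pi/2$ and $\xi'_{k+2}=-\xi'_k$. A product of length two then has the eigenvalue $-\rho^2$, which proves $\rho=S_2$.

For HB at $\alpha=\bar\alpha(\beta)$ with $\beta>\beta_0$, we have $S_1<1$, and $R_2=1$ by continuity. If also $R_1=1$, the preceding argument shows that
\[
\Phi_1(\omega)=(1-\beta)^2+a_ma_L-(1+\beta)(a_m+a_L)\cos\omega+4\beta\cos^2\omega
\]
is a multiple of $\cos^2\omega$. Then $a_m=-a_L=1-\beta$, that is, $\alpha m=2\beta$ and $\alpha L=2$, so $\beta=1/\kappa$. At all the other points we have $R_1<1$. This persists in a neighborhood, because $R_1$ is a locally uniform limit of the continuous functions $S_K$ by \eqref{eq:trunc}.

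\textbf{Part (b).}
Let $\varepsilon=1-\beta_1$. All estimates are uniform in $\beta_2$. After division by $4\varepsilon^2$, the two sides of the second inequality in \eqref{eq:region} tend to $\tau/\tau_2$ and $1$, while $E_L\to4$. This settles $n=2$.

For $n=1$, use the coordinates $x=z_k$ and $v=(z_k-z_{k-1})/\varepsilon$. In these coordinates, $A_h$ becomes $I+\varepsilon X_h+O(\varepsilon^2)$, where $X_h$ is the matrix of the system
\begin{equation}\label{eq:ode}
\dot x=v,\qquad \dot v=-v-\tau hx .
\end{equation}
We use the classical most destabilizing switching law for planar systems in continuous time (see \cite{HM}), which here is $h^*=L$ for $xv<0$ and $h^*=m$ for $xv>0$. For constant $h$, the quantities $w=v/x$ and $Q=v^2+xv+\tau hx^2$ satisfy $\dot w=-(w^2+w+\tau h)$ and $\dot Q=-Q$.

Let $\tau>1/(4L)$, and let $T_L$ and $T_m$ be the two integrals in $T(\tau)$. Starting from $(1,0)$ with slope $L$, the solution reaches $x=0$ at time $T_L$, with $v^2=\tau Le^{-T_L}$. Continuing with slope $m$, it reaches $v=0$ after a further time $T_m$, at $x=-(\kappa e^{-T(\tau)})^{1/2}$. If $\tau>\tau_1$, then $e^{T_mX_m}e^{T_LX_L}$ thus has an eigenvalue less than $-1$. In our coordinates, this matrix is the limit of $A_m^{\lfloor T_m/\varepsilon\rfloor}A_L^{\lfloor T_L/\varepsilon\rfloor}$. Hence $R_1>1$ for small $\varepsilon$.

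For $\tau=\tau_1$, the arc just described and its negative form a closed curve around the origin. The curve is transversal to rays, since $x\dot v-v\dot x=-Q<0$. It is $C^1$, since the two vector fields point in the same direction on the axes. Let $V$ be the positively homogeneous function of degree one that equals $1$ on the curve. Its gradient is normal to the curve, so Euler's identity gives $\nabla V=(V/Q)\,(v+\tau_1h^*x,\ v)^T$, with $Q$ evaluated at $\tau_1h^*$.

If $\tau<\tau_1$, rescaling time and $v$ turns \eqref{eq:ode} into $\dot x=v$, $\dot v=-\gamma v-\tau_1hx$, where $\gamma=\sqrt{\tau_1/\tau}>1$. For every $h\in[m,L]$, we then have
\[
\frac{d}{dt}V^2=\frac{2V^2}Q\Big[(1-\gamma)v^2+\tau_1(h^*-h)xv\Big]\le-c_1v^2,\qquad
\frac d{dt}(xv)\le v^2-\gamma xv-\tau_1mx^2,
\]
with a constant $c_1>0$. For small $\delta>0$, the function $U=V^2+\delta xv$ is therefore positive definite and satisfies $\dot U\le-c_2U$ with $c_2>0$. It is $C^1$ and homogeneous of degree two. By a first-order expansion, one step of any $A_h$ multiplies $U$ by at most $1-c_3\varepsilon+o(\varepsilon)$ with $c_3>0$, uniformly in $h$ and in the state. Hence $R_1<1$ for small $\varepsilon$.

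For the limits, normalize $L=1$, which does not affect $\tau_1/\tau_2$. As $\kappa\to1$, we have $\tau_1\to\infty$ and $T(\tau_1)\sim\pi/\sqrt{\tau_1}$. So $\tau_1\sim\pi^2/\log^2\kappa$, while $\tau_2\sim4/\log^2\kappa$. As $m=1/\kappa\to0$, we have $\tau_2\to1$. With $s=\sqrt{1-4\tau m}$, the second integral is $T_m=s^{-1}\log\frac{(1+s)^2}{4\tau m}$, and so
\begin{equation}\label{eq:exp}
T(\tau)-\log\kappa=H(\tau)+2\tau m\log(1/m)+O(m),
\end{equation}
locally uniformly in $\tau>1/4$. The function $H$ decreases from $+\infty$ to $-\infty$, so $\tau_1\to u_0$.

\textbf{Part (c).}
Suppose that the set were semialgebraic, and keep $L=1$. By part (b), $\tau_1(m)$ is the supremum of those $\tau$ for which $\alpha=\tau(1-\beta)^2$ gives $R_1<1$ for all $\beta$ near $1$. By the Tarski--Seidenberg theorem, $\tau_1(m)-u_0$ would be a semialgebraic function of $m$. As $m\downarrow0$, such a function either vanishes identically or is asymptotic to a nonzero multiple of a rational power of $m$ \cite{BCR}. But \eqref{eq:exp} and $H'(u_0)<0$ give
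\[
\tau_1(m)-u_0\sim\frac{2u_0}{|H'(u_0)|}\,m\log(1/m),
\]
a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:local}}

For $n\ge2$, the proof of \eqref{eq:unif} uses \eqref{eq:sector} only at $y_0,\dots,y_{K-1}$. For $n=1$, the same estimate under the same hypothesis follows from $\rho>J_1$ and the definition of the joint spectral radius. If $y_0,\dots,y_{K-1}$ lie in the ball of radius $\epsilon$, we therefore get $\|y_K\|\le\sqrt5\,\|\phi_K\|\le\sqrt5\,\Gamma\|\phi_0\|\le\epsilon$. Induction on $K$ proves the first claim. The second is Proposition~\ref{prop:real}, since $R_n=J_n$. \qed

\end{document}
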